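# Sequential Coin Conversion: Optimal Amortized Rates for Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavaldà and Watanabe found that estimating the advantage μ of a coin takes about 1/μ times as many examples as estimating a frequency μ. We ask at what rate one kind of example can be turned into the other. More generally, we convert tosses of a coin with unknown bias $p$, lying in a known interval $\Theta$, into independent tosses with bias $f(p)$. Private randomness is free and only tosses are counted. Suppose that $f$ is $C^3$ on $[0,1]$, lies strictly between 0 and 1 on $\Theta$, and can be simulated there with bounded expected cost. We prove that the optimal amortized cost of exact conversion is

$$\sup_{q\in\Theta,\ q\ne p}\frac{D(f(p)\,\|\,f(q))}{D(p\,\|\,q)},$$

where $D$ is relative entropy, and that one algorithm attains it at every $p$. If the whole output sequence may err with probability $\delta>0$, the cost falls to the ratio of the Fisher informations, which is optimal up to a factor that tends to 1 as $\delta\to0$. With such an error, advantage and frequency estimation reduce to each other at exactly reciprocal rates.

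**Key words:** Sequential sampling, advantage estimation, Bernoulli factory, amortized complexity, relative entropy.

## 1 Introduction

A sampling algorithm written for one kind of data can be reused on another kind if the examples themselves can be converted. The algorithm then remains a black box, and its guarantees carry over with no new analysis. The value of such a reduction depends on how many examples it wastes.

Gavaldà and Watanabe [8] study two tasks for which this question is natural. In *frequency estimation* the examples are bits with mean μ, and in *advantage estimation* they are bits with mean $1/2+\mu$. Both ask for a relative approximation of μ. Their lower bound for the second task comes from a reduction to the first that applies to their generic estimator. They also observe that the two running times differ by a factor of about $1/\mu$ [8, Sections 5.2 and 5.3]. The order of each running time is now well understood, so we ask how far the reduction can be improved. Can either stream of examples be turned into the other, and how much is necessarily lost?

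A procedure that makes one toss of bias $f(p)$ from tosses of unknown bias $p$ is called a *Bernoulli factory*. Calling a factory repeatedly does not answer our question, for two reasons.

(1) No factory turns advantage μ into frequency μ for all $\mu>0$ [13].

(2) Even the best factory can be arbitrarily more expensive per output than a procedure that makes many outputs together (Section 4.3).

Write $D(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. For $p$ in a known interval $\Theta$, define

$$R(p)=\sup_{q\in\Theta,\ q\ne p}\frac{D(f(p)\|f(q))}{D(p\|q)},\qquad I(p)=\frac{f'(p)^2\,p(1-p)}{f(p)(1-f(p))}.$$

Letting $q\to p$ shows that $R\ge I$. Our contributions are the following.

1. For $C^3$ functions that have a factory of bounded expected cost, the optimal number of tosses per exact output is $R(p)$ in the long run (Theorems 2 and 3). The lower bound is a standard information inequality. The matching construction is the main result.
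2. For $C^3$ functions on an open interval, any total error $\delta>0$ allows the rate $I(p)$. This is optimal up to a factor that tends to 1 as $\delta\to0$ (Theorems 4 and 5).
3. With such an error, one frequency example can be made from $(1/4-\mu^2)/(\mu(1-\mu))$ advantage examples in the long run, and the reverse conversion has the reciprocal rate. We also find closed forms for the exact rates when μ has a known margin, and for the classical function $f(p)=Cp$ (Section 6).

All rates are limits as the number of outputs grows with $p$ fixed. We make no claim about computation time.

## 2 Previous Work

**Example 1.** Dagum, Karp, Luby and Ross [3] determined the order of the cost of frequency estimation over all algorithms. Farrell [6] showed that an iterated logarithm is unavoidable in finding the sign of an advantage, and Duchi and Haque [4] did the same for general estimators that are valid at all times. These results treat each task separately.

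**Example 2.** Keane and O'Brien [13] characterized the functions that have factories. Nacu and Peres [18] and Holtz, Nazarov and Peres [10] related running time to smoothness. For $f(p)=Cp$ with $Cp\le1-\epsilon$, Huber [11] gave a factory of expected cost at most $9.5C/\epsilon$. Mendo [15] used $I(p)$, the sequential Cramér–Rao bound, as a lower bound for factories. He and Huber [12] attained it in the limit of small $p$ for particular functions. These papers produce one output at a time. We know of no earlier determination of the amortized cost.

**Example 3.** Conversion has also been studied for finitely many parameter values. With a fixed sample size, exact conversion is governed by all Rényi divergences and their multivariate versions [17, 5]. With two values, the rate is a ratio of relative entropies if one of the two outputs may be approximate [2]. Relative entropy also gives the expected cost of producing a two-state experiment from Brownian observations [16], and it arises from axioms for the cost of information [19]. Our problem requires exactness at a continuum of parameter values, most of which are atypical for the tosses seen.

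**Example 4.** Le Cam's theory [14] explains why $I(p)$ is the natural rate for *approximately* converting one large sample. Theorem 4 controls the entire infinite output with a single error budget. Outside an event of probability $\delta$, its output is exact.

Our construction borrows the Poisson estimator (see [1]), the two-coin algorithm [9], and the Gaussian randomization familiar from [14].

## 3 Our Framework and a Generic Block Algorithm

Let $\Theta\subseteq(0,1)$ be an interval with more than one point, and let $f:\Theta\to(0,1)$. An algorithm reads independent *tosses* $X_1,X_2,\ldots\in\{0,1\}$ with unknown mean $p\in\Theta$. Private randomness and computation with real numbers are free. Its *cost* is the number of tosses read.

A *block factory* of length $n$ halts almost surely and outputs $n$ independent bits of mean $f(p)$, for every $p\in\Theta$. A *factory* is the case $n=1$.

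A *converter* emits an infinite sequence $Y_1,Y_2,\ldots$. It emits $Y_t$ after reading $T_t$ tosses, where $T_t$ is almost surely finite. It is a *δ-converter* if, for every $p\in\Theta$, the law of the whole output is within total variation distance δ of that of independent bits of mean $f(p)$. It is *exact* if $\delta=0$.

We call $f$ *admissible* on $\Theta$ if

(a) it is the restriction of a $C^3$ function on $[0,1]$, and

(b) it has a factory, called the *basic factory*, whose expected cost is bounded on $\Theta$.

Our main tool is a coin whose bias is any smooth positive function, up to a known constant factor. Below, $\|\cdot\|$ is the $L^2(\mathbb R)$ norm.

**Lemma 1.** Let $h:\mathbb R\to\mathbb R$ have compact support, with $h''$ absolutely continuous and $h'''\in L^2$. There are numbers

$$A_0=O\big(\|h\|^{5/6}\|h'''\|^{1/6}\big),\qquad A_2=O\big(\|h\|^{1/6}\|h'''\|^{5/6}\big),$$

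with absolute implied constants, such that the following holds. For every $c\ge2A_0$ there is a procedure Coin$(h,c)$ that, for every $p\in[0,1]$, returns 1 with probability $e^{h(p)-c}$ and has expected cost at most $4A_2+2A_0$.

**Proof.** Assume $h\neq0$. Write $h(p)=\int\hat h(\omega)e^{i\omega p}d\omega$ and put $A_j=\int|\omega|^j|\hat h(\omega)|\,d\omega$. Split this integral at $|\omega|=S$. By Cauchy–Schwarz and Plancherel,

$$A_j=O\big(S^{j+1/2}\|h\|+S^{j-5/2}\|h'''\|\big)\qquad(j=0,2).$$

Taking $S^3=\|h'''\|/\|h\|$ gives the stated bounds.

Draw ω with density $|\hat h|/A_0$, and let $\Lambda=|\omega^2+i\omega|\le\omega^2+1/2$. Read $M\sim\text{Poisson}(\Lambda)$ tosses and form

$$Z=e^{\Lambda-\omega^2}\prod_{j=1}^M\frac{\omega^2+i\omega X_j}{\Lambda}.$$

Then $|Z|\le\sqrt e<2$ and $E[Z\mid\omega]=e^{i\omega p}$. So $V=\mathrm{Re}\,(Z\hat h(\omega)/|\hat h(\omega)|)$ lies in $[-2,2]$ and has mean $h(p)/A_0$. A private coin of bias $1/2-V/4$ therefore shows 1 with probability $1/2-h(p)/(4A_0)$.

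Repeat this experiment a $\text{Poisson}(4A_0)$ number of times. The probability that no 1 appears is $e^{h(p)-2A_0}$. In that case return 1 with probability $e^{2A_0-c}$, and otherwise return 0. The expected cost is $4A_0E[\Lambda]\le4A_2+2A_0$. □

**Remark.** 1. The lemma also applies to a function given only on $\Theta$ whose derivatives of orders 0 to 3 are bounded by some $b$. Continue it by its quadratic Taylor polynomials at the ends of $\Theta$, and multiply by a fixed smooth cutoff equal to 1 on $[0,1]$. Both norms are then $O(b)$.

2. Condition (b) follows from (a) when $f$ is bounded away from 0 and 1 on $\Theta$. For large $c$, the lemma gives coins of biases $e^{-c}f$ and $e^{-c}(1-f)$. Pick one at random and flip it, repeat until a 1 appears, and report which coin produced it.

The heart of the paper is a block factory that is correct on all of $\Theta$ and nearly optimal at one chosen point.

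**Theorem 1.** Let $f$ be admissible on $\Theta$, let $p_0\in\Theta$, and let $\epsilon>0$. Then $R(p_0)$ is finite. Moreover, there are a block factory of some length $n$ and a positive Lipschitz function $c$ on $[0,1]$ such that the expected cost is at most $n\,c(q)$ at every $q\in\Theta$, and $c(p_0)\le R(p_0)+\epsilon$.

The rest of this section proves the theorem. We write $q$ for the true bias and $Q_q$ for the Binomial$(n,f(q))$ law. It suffices to draw $Y\sim Q_q$ and output a uniformly random string with $Y$ ones.

The algorithm is a rejection sampler with three kinds of branch. The *centre* branch cheaply produces the values of $Y$ that are typical at $p_0$, and two rare *tail* branches produce the others. Together they are exactly right when $q$ is very near $p_0$. A rare *repair* branch cancels their error at all other $q$. The definition of $R(p_0)$ is what makes this error small enough to cancel.

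Fix $r>R(p_0)$, which Step 1 shows to be possible, and $0<\eta<1/4$. We let $n\to\infty$. Put

$$K=\ln n,\quad N=\lceil rn\rceil,\quad m=\lceil\eta n\rceil,\quad\kappa=(1-3\eta)e^{-\eta},\quad u=\sqrt n\,(q-p_0),$$

$$f_0=f(p_0),\quad v=p_0(1-p_0),\quad v_f=f_0(1-f_0),\quad\lambda=f'(p_0)\sqrt{v/(rv_f)}.$$

Note that $\lambda^2=I(p_0)/r<1$. Let $B$ be the set of integers $y$ with $|y-nf_0|\le K^2\sqrt n$. Let $\chi(q)=\chi_0(u/K)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$. We use three subroutines.

*Centre.* Read $N$ tosses and let $X$ be their sum. Fail if $|X-Np_0|>K^3\sqrt n$. Otherwise draw a standard normal $Z$ and let $Y$ be the integer nearest to

$$nf_0+\sqrt{nv_f}\left(\lambda\,\frac{X-Np_0}{\sqrt{Nv}}+\sqrt{1-\lambda^2}\,Z\right).$$

Return $Y$ if $Y\in B$, and fail otherwise. For $y\in B$, let $G_q(y)>0$ be the probability of returning $y$, and put $g_y(q)=\ln(Q_q(y)/G_q(y))$.

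*Tail(τ)*, for $\tau=\pm n^{-1/2}$. Draw bits from the basic factory, retaining a bit $b$ with probability $e^{\tau b-|\tau|}$, until $n$ bits are retained. Their sum $Y$ has law $Q_q(y)e^{\tau(y-nf_0)-\psi_\tau(q)}$, where

$$\psi_\tau(q)=n\ln\big(1+f(q)(e^\tau-1)\big)-\tau nf_0 .$$

If $\tau(Y-nf_0)>K^2$, return $Y$ with probability $e^{K^2-\tau(Y-nf_0)}$. In all other cases fail. Each $y\in\{0,\ldots,n\}\setminus B$ can be returned for exactly one sign of τ, and we put $g_y=\psi_\tau$ for that sign. The probability of returning $y$ is then $Q_q(y)e^{K^2-g_y(q)}$.

*Test.* Read $m$ tosses, and return 1 if their sum is within $\sqrt{Kn}$ of $mp_0$. Let $W(q)$ be the probability of returning 1.

Finally, for $0\le y\le n$, define

$$a_y(q)=e^{-(1-\chi(q))g_y(q)},\qquad e_y(q)=\frac\kappa\eta\,W(q)\,\big(1-a_y(q)\big).$$

The algorithm is given in Figure 1. Every call uses fresh tosses, and a failed call ends the round.

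> **procedure** GenericBlock
>
> **repeat** one of the following branches, chosen at random:
>
> - with probability $1-3\eta$: $Y:=$ Centre; keep $Y$ if Coin$(\chi g_Y,\ \eta)$ and Test both return 1;
> - with probability η for each sign of τ: $Y:=$ Tail(τ); keep $Y$ if Coin$(\chi g_Y,\ K^2-\ln(\kappa/\eta))$ and Test both return 1;
> - with probability η: $Y:=$ the sum of $n$ bits from the basic factory; keep $Y$ if Coin$(\ln(1+2e_Y),\ \ln2)$ returns 1;
>
> **until** some $Y$ is kept;
>
> output a uniformly random string of $Y$ ones and $n-Y$ zeros.

Figure 1: The Generic Block Algorithm

### 3.1 Implementation and Analysis

We must show that the calls to Coin are legal for large $n$ and that the kept value has law $Q_q$. Implied constants may depend on $f,\Theta,p_0,r,\eta$, but all estimates are uniform in $q$ and $y$. The notation $\tilde O$ hides powers of $K$. For large $n$, the formulas defining $g_y$ make sense on the whole support of χ, even if $p_0$ is an endpoint of $\Theta$.

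**Step 1 (Likelihood ratios).** Put $\rho(q)=\min(q,1-q)$ and $d=d(q)=D(p_0\|q)$. We have

$$d\ge2(q-p_0)^2=2u^2/n,\qquad \ln(1/\rho(q))=O(1+d).\tag{1}$$

For each output bit, there is a finite string of tosses on which the basic factory gives that bit with positive probability. Hence, as in [13], there is a $k\ge1$ with

$$\min(f(q),1-f(q))=\Omega(\rho(q)^k)\quad\text{on }\Theta.\tag{2}$$

It follows that $D(f_0\|f(q))=O(1+d)$. The ratio defining $R(p_0)$ is also bounded near $p_0$, so $R(p_0)$ is finite.

Let $b(x;M,s)$ denote binomial probabilities, and let $\theta(s)=\ln(s/(1-s))$. Then

$$\frac{b(x;M,s)}{b(x;M,s_0)}=\exp\Big(-MD(s_0\|s)+(x-Ms_0)\big(\theta(s)-\theta(s_0)\big)\Big).\tag{3}$$

Also,

$$|\theta(q)-\theta(p_0)|+|\theta(f(q))-\theta(f_0)|=O(\sqrt d+d)\quad\text{on }\Theta.\tag{4}$$

This follows from smoothness near $p_0$, and from (1) and (2) elsewhere.

Call a positive function $F$ *$L$-regular* at $q$ if $|F^{(j)}|=O(L^jF)$ there for $j=1,2,3$. Equivalently, $|(\ln F)^{(j)}|=O(L^j)$ for these $j$. The first form is preserved by positive linear combinations, and the second by products and quotients.

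**Step 2 (The centre and tail coins).** We claim that for $y\in B$,

$$G_q(y)\le\big(1+\tilde O(n^{-1/2})\big)Q_q(y)\quad\text{if }|u|\le K^4,\tag{5}$$

$$G_q(y)=\big(1+\tilde O(n^{-1/2})\big)Q_q(y)\quad\text{if }|u|\le2K.\tag{6}$$

We use the de Moivre–Laplace estimate given by Stirling's formula [7, Chapter VII]. Suppose that the number of trials has order $n$ and the bias stays away from 0 and 1. Then, within $\tilde O(\sqrt n)$ of the mean, a binomial probability equals the corresponding normal density up to a factor $1+\tilde O(n^{-1/2})$.

Write $\simeq$ for equality up to such a factor, and $\varphi_s$ for the centred normal density of variance $s$. Put

$$\xi=\frac{x-Np_0}{\sqrt{Nv}},\qquad\zeta=\frac{y-nf_0}{\sqrt{nv_f}},\qquad\sigma=u\sqrt{r/v}.$$

Let $|u|\le K^4$, $y\in B$, and $|x-Np_0|\le K^3\sqrt n$. Expanding $f$ at $p_0$ gives

$$b(x;N,q)\simeq\frac{\varphi_1(\xi-\sigma)}{\sqrt{Nv}},\qquad Q_q(y)\simeq\frac{\varphi_1(\zeta-\lambda\sigma)}{\sqrt{nv_f}},\qquad\Pr[Y=y\mid X=x]\simeq\frac{\varphi_{1-\lambda^2}(\zeta-\lambda\xi)}{\sqrt{nv_f}}.$$

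The sum over $x$ that defines $G_q(y)$ is thus a Riemann sum. Its mesh is $(Nv)^{-1/2}$, and its integrand has logarithmic derivative $\tilde O(1)$. Hence

$$G_q(y)\simeq\frac1{\sqrt{nv_f}}\int_J\varphi_1(\xi-\sigma)\,\varphi_{1-\lambda^2}(\zeta-\lambda\xi)\,d\xi,$$

where $J$ is an interval with endpoints $\pm(1+o(1))K^3/\sqrt{rv}$. The integral over all of $\mathbb R$ is $\varphi_1(\zeta-\lambda\sigma)$, which proves (5). The normalized integrand is a normal density with mean $\sigma+\lambda(\zeta-\lambda\sigma)$ and variance at most 1. If $|u|\le2K$, this mean is $O(K^2)$, so the mass outside $J$ is $e^{-\Omega(K^6)}$. This proves (6).

Now let $y\in B$ and $|u|\le2K$. The first derivatives in $q$ of $\ln Q_q(y)$ and of the relevant $\ln b(x;N,q)$ are $O(K^3\sqrt n)$. Their second and third derivatives are $O(n)$. Thus $Q_q(y)$ and $G_q(y)$ are $K^3\sqrt n$-regular, and $g_y^{(j)}=\tilde O(n^{j/2})$ for $j=1,2,3$. By (6), $g_y=\tilde O(n^{-1/2})$. The support of χ has length $\tilde O(n^{-1/2})$, so

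$$\|\chi g_y\|=\tilde O(n^{-3/4}),\qquad\|(\chi g_y)'''\|=\tilde O(n^{5/4}).$$

Lemma 1 gives $A_0=\tilde O(n^{-5/12})$ and $A_2=\tilde O(n^{11/12})$. The centre coin is therefore legal and costs $o(n)$.

For the tails, $\psi_\tau(p_0)=O(1)$, and the first three derivatives of $\psi_\tau$ are $O(\sqrt n)$ on $[0,1]$. In particular,

$$|\psi_\tau(q)|=O(1+|u|).\tag{7}$$

With $w=K/\sqrt n$, we get $\|\chi\psi_\tau\|=O(Kw^{1/2})$ and $\|(\chi\psi_\tau)'''\|=O(Kw^{-5/2})$. Hence $A_0=O(K)$ and $A_2=O(n/K)$. For large $n$ we have $2A_0\le K^2-\ln(\kappa/\eta)$, so the tail coins are legal and cost $o(n)$.

**Step 3 (The repair coin).** We show that $e_y$ and its first three derivatives tend to 0 uniformly on $\Theta$. The function $e_y$ is $C^3$ and vanishes for $|u|\le K$. So let $|u|>K$, in which case $nd\ge2K^2$ by (1).

By (3) and (4),

$$W(q)\le\exp\Big(-md+O\big(\sqrt{Kn}\,(\sqrt d+d)\big)\Big)\le e^{-(\eta-o(1))nd}.\tag{8}$$

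Next we claim that

$$a_y(q)\le\max\big(1,e^{-g_y(q)}\big)\le e^{o(nd)}.\tag{9}$$

For $y\notin B$ this follows from (7), since $nd\ge2u^2$. For $y\in B$ and $|u|\le K^4$ it follows from (5). For $y\in B$ and $|u|>K^4$, apply (3) and (4) to $Q_q(y)$ and to each term of $G_q(y)$. This gives

$$\frac{G_q(y)}{Q_q(y)}\le\frac{G_{p_0}(y)}{Q_{p_0}(y)}\exp\Big(nD(f_0\|f(q))-Nd+O\big(K^3\sqrt n\,(\sqrt d+d)\big)\Big).$$

The first factor is at most 2 by (6). Since $N\ge nR(p_0)$, we have

$$nD(f_0\|f(q))-Nd\le0.$$

The remaining term is $o(nd)$, because $\sqrt{nd}\ge K^4$. This proves (9).

Put $L=n\rho(q)^{-k}$. By (2), all the binomial probabilities involved are $L$-regular. Hence so are $W$ and, for $y\in B$, $e^{g_y}$. The same holds for $y\notin B$ by the bounds on $\psi_\tau$. On the support of χ we have $g_y=O(K)$ and $\chi^{(j)}=O(w^{-j})$, so $a_y$ is $L$-regular too.

By (1), $\ln L=O(K+d)=o(nd)$. Together with (8) and (9), this gives, for $j=0,1,2,3$ and large $n$,

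$$|e_y^{(j)}(q)|=O\big(L^3W(q)(1+a_y(q))\big)\le e^{-(\eta-o(1))nd}\le e^{-\eta K^2}.$$

By Remark 1 after Lemma 1, the repair coin is legal and costs $o(1)$. It returns 1 with probability $1/2+e_y(q)$.

**Step 4 (Conclusion).** Fix $q\in\Theta$. For $y\in B$, the probability that a round takes the centre branch and keeps $y$ is

$$(1-3\eta)\,G_q(y)\,e^{\chi g_y-\eta}\,W=\kappa Wa_y\,Q_q(y).$$

For $y\notin B$, the probability that it takes a tail branch and keeps $y$ is

$$\eta\,Q_q(y)\,e^{K^2-g_y}\cdot\frac\kappa\eta\,e^{\chi g_y-K^2}\,W=\kappa Wa_y\,Q_q(y).$$

The repair branch adds $\eta(1/2+e_y)Q_q(y)$. So, for every $y$, a round keeps $y$ with probability

$$\big(\kappa W(q)+\eta/2\big)\,Q_q(y).\tag{10}$$

The first factor is positive and does not depend on $y$. The algorithm therefore halts almost surely, and the kept value has law exactly $Q_q$.

### 3.2 Efficiency

The tail and repair branches have total probability $3\eta$, and each calls the basic factory at most $e^2n$ times in expectation. So a round has expected cost at most $N+m+C_0\eta n+o(n)$, where $C_0$ depends only on the basic factory. By (10) and Wald's identity, for large $n$ the total expected cost is at most $n\,c(q)$, where

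$$c(q)=\frac{r+(C_0+2)\eta}{\kappa W(q)+\eta/2}.$$

This function is Lipschitz because $W$ is a nonnegative polynomial on $[0,1]$. By Chebyshev's inequality, $W(p_0)\to1$. Take $r$ close to $R(p_0)$, then η small, and then $n$ large. This proves Theorem 1. □

## 4 Case Study (1): Exact Conversion

### 4.1 An Upper Bound

Every block factory is correct on all of $\Theta$. We may therefore choose among block factories using an estimate of $p$, and a bad estimate affects only the cost.

**Theorem 2.** If $f$ is admissible on $\Theta$, there is an exact converter with $\limsup_t E_p[T_t]/t\le R(p)$ for every $p\in\Theta$.

**Proof.** The functions $c$ supplied by Theorem 1, over all $p_0$ and ε, form a subset of the separable space $C[0,1]$. Choose a sequence $c_1,c_2,\ldots$ that is dense in this subset, with block factories $F_i$ of lengths $n_i$. Then $\inf_ic_i(p)\le R(p)$ for every $p\in\Theta$.

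Choose positive integers $k_\ell\to\infty$ so slowly that, for all large ℓ and all $i\le k_\ell$, each of $n_i$, $\max c_i$ and the Lipschitz constant of $c_i$ is at most $\ell^{1/4}$.

The converter works in epochs. In epoch ℓ it reads one *pilot* toss and computes the mean $\hat p_\ell$ of the ℓ pilot tosses so far. It selects the $i\le k_\ell$ that minimizes $c_i(\hat p_\ell)$, runs $F_i$ a total of $\lceil\ell/n_i\rceil$ times, and emits the first ℓ bits obtained.

The role of each toss is decided before it is read, so the pilot tosses may be regarded as a separate independent stream. Conditional on that stream, the outputs are independent with mean $f(p)$. The converter is thus exact.

Fix $j$. For large ℓ, the selected index satisfies

$$c_i(p)\le c_j(p)+2\ell^{1/4}|\hat p_\ell-p|.$$

Given the pilot stream, epoch ℓ has expected cost at most $1+(\ell+n_i)c_i(p)$. Since $E|\hat p_\ell-p|\le\ell^{-1/2}$, its unconditional expected cost is at most $(c_j(p)+o(1))\ell$. Output $t$ appears by epoch $\lceil\sqrt{2t}\rceil$, so $E_p[T_t]\le(c_j(p)+o(1))t$. Now take the infimum over $j$. □

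### 4.2 A Lower Bound

We use Wald's information inequality [20]. Suppose that an algorithm halts almost surely under both $p$ and $q$, after $T$ tosses, and that its output has laws $\nu_p$ and $\nu_q$. Then

$$D(\nu_p\|\nu_q)\le E_p[T]\,D(p\|q),\tag{11}$$

where the left side is the relative entropy of the two laws. Indeed, when $E_p[T]$ is finite, the right side is the relative entropy of the transcripts, and the output is a function of the transcript.

**Theorem 3.** For any $f:\Theta\to(0,1)$, every exact converter satisfies $E_p[T_t]\ge tR(p)$ for all $t$ and all $p\in\Theta$.

**Remark.** The converter of Theorem 2 therefore has $E_p[T_t]/t\to R(p)$. No exact converter has a better rate at even one $p$.

**Proof.** Apply (11) to the output $(Y_1,\ldots,Y_t)$. The left side is $tD(f(p)\|f(q))$. Divide by $D(p\|q)$ and take the supremum over $q$. □

### 4.3 Efficiency of Single Outputs

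Blocks cannot be avoided in Theorem 2. The reason, in the spirit of [18], is that a single output must also pay for the second derivative of $f$.

**Proposition 1.** If $f$ is twice differentiable at an interior point $p$ of $\Theta$, every factory for $f$ has expected cost at least $\rho(p)^2|f''(p)|/2$ at $p$.

**Proof.** Let $Y$ be the output and $T$ the cost. For small $s>0$, let $L_\pm$ be the likelihood ratios of the tosses read, under $p\pm s$ against $p$. Each toss multiplies $L_+L_-$ by a number between $1-s^2/\rho(p)^2$ and 1. Hence

$$L_++L_--2\ \ge\ 2\sqrt{L_+L_-}-2\ \ge\ 2L_+L_--2\ \ge\ -2Ts^2/\rho(p)^2.$$

Multiplying by $Y$ and taking expectations gives

$$f(p+s)+f(p-s)-2f(p)\ge-2s^2E_p[T]/\rho(p)^2.$$

The same holds for $1-f$. Divide by $s^2$ and let $s\to0$. □

For example, take $f(p)=1/2+\sin(\omega p)/(4\omega)$ on $(0,1)$, where ω is a positive odd multiple of π. Every factory costs at least $\omega/32$ at $p=1/2$. On the other hand, $|f'|\le1/4$ and $1/4\le f\le3/4$. The inequalities

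$$2(a-b)^2\le D(a\|b)\le\frac{(a-b)^2}{b(1-b)}$$

then give $R\le1/6$ everywhere. The saving from amortization is unbounded as ω grows.

## 5 Case Study (2): Conversion with a Small Error

An exact converter must pay for values of $q$ that its tosses have all but excluded. A positive error budget lets it ignore them.

### 5.1 An Upper Bound

**Theorem 4.** Let $\Theta$ be open, let $f:\Theta\to(0,1)$ be $C^3$, and let $0<\delta<1$. There is a δ-converter with $\limsup_tE_p[T_t]/t\le I(p)$ for every $p\in\Theta$.

**Remark.** Here $f$ need not have a factory on $\Theta$, and nothing is assumed at the ends of $\Theta$.

**Proof.** Fix $p_0\in\Theta$ and $\epsilon>0$. Choose a compact interval $V\subset\Theta$, with $p_0$ in its interior, on which

$$D(f(p_0)\|f(q))\le(I(p_0)+\epsilon)D(p_0\|q).$$

Let $\beta:[0,1]\to[0,1]$ be smooth, supported in $V$, and equal to 1 on an open interval $U\ni p_0$ with rational endpoints. Put

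$$\tilde f(q)=f\big(p_0+\beta(q)(q-p_0)\big).$$

This function equals $f$ on $U$, and it is admissible on $(0,1)$ by Remark 2 after Lemma 1. The argument of $f$ lies in $V$ and between $p_0$ and $q$. Hence the value of $R(p_0)$ for $\tilde f$ is at most $I(p_0)+\epsilon$.

Apply Theorem 1 to all these functions, and take a countable dense family of cost bounds for each $U$. We obtain triples $(F_i,c_i,U_i)$ with three properties:

- $F_i$ has expected cost at most $n_ic_i$ on all of $(0,1)$;
- $F_i$ is a block factory for $f$ on $U_i$;
- $\inf\{c_i(p):p\in U_i\}\le I(p)$ for every $p\in\Theta$.

Run the converter of Theorem 2 with one change. Following the error allocation of [8], put

$$\alpha_\ell=\sqrt{\frac1{2\ell}\ln\frac{2\ell(\ell+1)}\delta}.$$

Call $i\le k_\ell$ *eligible* in epoch ℓ if $[\hat p_\ell-\alpha_\ell,\hat p_\ell+\alpha_\ell]\subset U_i$. Minimize only over eligible indices, and emit nothing in that epoch if there are none.

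By Hoeffding's inequality, all these intervals contain $p$ with probability at least $1-\delta$. Conditional on any pilot stream for which they do, the emitted bits are independent with mean $f(p)$. It remains to bound the cost, which also shows that the output is infinite.

Fix $j$ with $p\in U_j$. For large ℓ, this index is eligible except with probability $e^{-\Omega(\ell)}$. Given any pilot stream, epoch ℓ has expected cost $O(\ell^{5/4})$. As in Theorem 2, its unconditional expected cost is therefore at most $(c_j(p)+o(1))\ell$.

Let $Z$ be the last epoch in which $j$ is not eligible, or 0 if there is none. It depends only on the pilot stream and has an exponential tail. With $M=\lceil\sqrt{2t}\rceil$, output $t$ appears by epoch $M+Z$. Thus

$$E_p[T_t]\le(c_j(p)+o(1))\,t+\sum_{s\ge1}\Pr[Z\ge s]\cdot O\big((M+s)^{5/4}\big).$$

The sum is $O(t^{5/8})$. Take the infimum over $j$. □

### 5.2 A Lower Bound

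**Theorem 5.** There is a universal function $\ell_0(\delta)$, tending to 1 as $\delta\to0$, with the following property. For $f$ and $\Theta$ as in Theorem 4 and $0<\delta<1/2$, every δ-converter satisfies $\liminf_tE_p[T_t]/t\ge\ell_0(\delta)I(p)$ at every $p\in\Theta$.

**Remark.** Some factor below 1 is necessary, since a converter may decide with probability δ to read nothing at all.

**Proof.** We may assume $f'(p)\ne0$. Put $z=\sqrt{2\ln(1/\delta)}$ and $s_t=\sqrt{f(p)(1-f(p))/t}$. For large $t$, choose $q_t\to p$ with $f(q_t)=f(p)+(z+\sqrt z)s_t$. Then

$$tD(p\|q_t)\to\frac{(z+\sqrt z)^2}{2I(p)}.$$

Consider the event that the mean of $Y_1,\ldots,Y_t$ is at most $f(p)+\sqrt z\,s_t$. Let Φ be the standard normal distribution function. By the Central Limit Theorem, the event has probability at least $\Phi(\sqrt z)-\delta-o(1)$ under $p$. Under $q_t$ its probability is at most $\Phi(-z)+\delta+o(1)\le2\delta+o(1)$.

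Apply (11) to its indicator, and use $D(a\|b)\ge a\ln(1/b)-\ln2$. The claim follows with

$$\ell_0(\delta)=\frac{2\big[(\Phi(\sqrt z)-\delta)\ln\frac1{2\delta}-\ln2\big]}{(z+\sqrt z)^2}.$$

Both numerator and denominator are $(2+o(1))\ln(1/\delta)$ as $\delta\to0$. □

## 6 Applications

For affine $f$, the supremum defining $R$ can often be evaluated. Differentiation gives

$$\frac{\partial}{\partial q}D(f(p)\|f(q))=I(q)\,\frac{\partial}{\partial q}D(p\|q).$$

So $D(f(p)\|f(q))/D(p\|q)$ is the average of $I(s)$ over $s$ between $p$ and $q$, with weight $|s-p|/(s(1-s))$. Suppose that $I$ is monotone and is largest at an endpoint $q^*\in\Theta$. The average then increases as $q$ moves towards $q^*$, and so

$$R(p)=\frac{D(f(p)\|f(q^*))}{D(p\|q^*)}\quad(p\ne q^*),\qquad R(q^*)=I(q^*)=\max_\Theta R.\tag{12}$$

### 6.1 Advantage and Frequency Estimation

Take $f(p)=p-1/2$ on $(1/2,1)$, and its inverse on $(0,1/2)$. In terms of μ, their Fisher ratios are $J(\mu)$ and $1/J(\mu)$, where

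$$J(\mu)=\frac{1/4-\mu^2}{\mu(1-\mu)}.$$

The function $J$ is decreasing. Under the promises below, with known $0<\gamma<1/2$, both maps are bounded away from 0 and 1 and are therefore admissible. Theorems 2 to 4 and (12) give the following long-run costs per example produced. At the endpoint of a promise, the ratio is read as a limit.

| Conversion | Achievable with any $\delta>0$, no promise | Optimal exact rate |
|---|---|---|
| advantage μ to frequency μ | $J(\mu)$ | $\dfrac{D(\mu\Vert\gamma)}{D(\frac12+\mu\Vert\frac12+\gamma)}$, given $\mu\ge\gamma$ |
| frequency μ to advantage μ | $1/J(\mu)$ | $\dfrac{D(\frac12+\mu\Vert1-\gamma)}{D(\mu\Vert\frac12-\gamma)}$, given $\mu\le\frac12-\gamma$ |

Let $0<\mu<1/2$, and feed the output of the first δ-converter to any frequency estimator. The result is an advantage estimator whose error probability is larger by at most δ. Its $t$-th answer is available after at most $(J(\mu)+o(1))t$ examples in expectation. The second δ-converter does the reverse with factor $1/J(\mu)$.

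The two factors multiply to 1, so the reduction asymptotically loses nothing. The factor of about $1/\mu$ in [8] is thus a rate of exchange between the examples themselves, whatever algorithm consumes them. Its precise value is $J(\mu)$, which is asymptotic to $1/(4\mu)$ for small μ.

Exact conversion is not reversible in this sense. For $\mu=0.1$ and $\gamma=0.01$, an exact frequency example costs about 8.8 advantage examples, while $J(\mu)=8/3$. For fixed μ, this exact rate grows like a constant times $\ln(1/\gamma)$ as $\gamma\to0$. In the other direction, for fixed γ, the exact rate tends to a positive constant as $\mu\to0$, while $1/J(\mu)$ tends to 0.

### 6.2 Linear Bernoulli Factories

Let $C>1$, $0<\epsilon<1$, and $f(p)=Cp$ on $\Theta=(0,(1-\epsilon)/C]$. Huber's factory [11] has expected cost at most $9.5C/\epsilon$ throughout $\Theta$, so $f$ is admissible. Here $I(p)=C(1-p)/(1-Cp)$ is increasing. By Theorems 2 and 3 and (12), the optimal amortized cost of an exact $Cp$-coin is

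$$R(p)=\frac{D(Cp\,\|\,1-\epsilon)}{D\big(p\,\|\,(1-\epsilon)/C\big)},\qquad\max_{p\in\Theta}R(p)=\frac{C-1+\epsilon}{\epsilon}.$$

For the doubling problem, the worst-case rate is exactly $1+1/\epsilon$, compared with the bound $19/\epsilon$ obtained by repeating that factory. At a fixed $p<1/C$, the rate grows only logarithmically in $1/\epsilon$.
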